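# An Exact Square-Root Law for the Design of Repeated Measurements When the Data are Correlated

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the repeated-measurements model $Y_s(x)=g(x)+\epsilon_s(x)$ on a compact set. The errors are independent Gaussian processes with a continuous covariance having eigenvalues $\lambda_k$, and there is no added measurement noise. Each subject may have its own schedule of visits, and only the total number $N$ of measurements is limited. Under a richness and a smoothness condition on the class of regression functions, we show that $N$ times the minimax mean integrated squared error converges to
$$\Big(\sum_k\sqrt{\lambda_k}\Big)^2 .$$
Thus the root-$N$ rate is possible exactly when the square root of the covariance operator has finite trace. The lower bound allows sequentially chosen linear functionals of the curves. When finite, it is attained with the same constant by ordinary visits fixed in advance, drawn from an explicit law built from the Fredholm series. On a finite grid this gives the A-optimal allocation in closed form for every positive definite covariance matrix. A two-stage design attains the constant when the covariance is unknown but dominated by a known covariance whose square root has finite trace. For Ornstein-Uhlenbeck errors and a second-order Sobolev ball, the minimax error is asymptotic to $\alpha\sigma^2(\log N)^2/(8\pi^2N)$, and a limit of two visits per subject doubles this constant.

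*Key Words:* Nonparametric regression; growth curves; correlated data; optimal design; determinantal process; operator monotone function.

## 1. INTRODUCTION

### 1.1 The Model

A growth-curve study follows $m$ independent subjects in order to estimate a population mean $g$. Holiday, Wehrly and Hart (1987), hereafter HWH, treated the case in which all subjects are measured at the same times. We give subject $s$ its own finite *schedule* $A_s\subset T$:
$$Y_s(x)=g(x)+\epsilon_s(x),\qquad x\in A_s,\quad s=1,\dots,m. \tag{1.1.1}$$
Here $T$ is a compact metric space. The $\epsilon_s$ are independent centered Gaussian processes with a continuous covariance $R(x,y)$, not identically zero. The covariance is known except in Section 2.6. Normality is needed only for the lower bounds and for the pilot sample of that section.

Let $\mu$ be a finite Borel measure with support $T$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. Our measure of error is
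$$\mathrm{MISE}[\hat g,g]=E\int(\hat g-g)^2\,d\mu . \tag{1.1.2}$$
If $T$ consists of $n$ points of mass $1/n$, then $R$ is an arbitrary covariance matrix $\Sigma$, and (1.1.2) is the mean averaged squared error used by HWH.

### 1.2 The Designs and Estimators

A *fixed design* lists the schedules in advance. A *sequential design* chooses each new subject and visit in the light of all earlier responses, possibly at random, and may return to an earlier subject. For a class $G$ of functions put
$$M_N(G)=\inf\ \sup_{g\in G}\mathrm{MISE}[\hat g,g]. \tag{1.2.1}$$
The infimum is over all estimators and all sequential designs with $\sum_s|A_s|\le N$. When $R$ is known, our upper bounds use only fixed designs and linear estimators.

### 1.3 The Problem

HWH asked how much is lost when correlation is used only to adjust a bandwidth, and took the best linear estimator as their standard. Under Ornstein-Uhlenbeck errors they found that even this standard is inconsistent for fixed $m$. Further visits then describe the sampled subjects and not the population. This raises a prior question: where should $N$ measurements be placed, and what is the least error they permit?

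Let $\lambda_k$ be the eigenvalues of $R$, and put
$$\tau=\tau(R)=\sum_k\sqrt{\lambda_k}. \tag{1.3.1}$$
Suppose that a subject's $k$th principal component score could be read at the price of one measurement. With $N_k$ such readings the error would be $\sum\lambda_k/N_k$, and the best allocation would give $\tau^2/N$. A score depends on the whole curve, however, while a visit reveals one value. Our main finding is that visits nevertheless attain $\tau^2/N$ asymptotically, with no loss in the constant.

The construction uses two objects that appear separately in HWH. One is the quadratic form $g'\Sigma^{-1}g$, which governs their optimal estimator. The other is the Fredholm series, which they record as a way of computing eigenvalues. Suitably reweighted, the terms of that series form an optimal design.

The limit $NM_N(G)\to\tau^2$ is Theorem (2.5.1), and it requires the two conditions on $G$ defined below. Chapter 2 also treats finite grids, unknown covariances, and finite budgets under a Gaussian prior. It ends by characterizing the functions of $\Sigma$ that can always be realized as information matrices. Chapter 3 treats stationary errors on $[0,1]$.

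### 1.4 Some Terms and Definitions

By Mercer's theorem,
$$R(x,y)=\sum_k\lambda_k\phi_k(x)\phi_k(y)$$
uniformly, where $\lambda_1\ge\lambda_2\ge\dots>0$ and the $\phi_k$ are orthonormal in $L^2(\mu)$. The sum may be finite. The functions $\psi_k=\sqrt{\lambda_k}\phi_k$ are an orthonormal basis of the reproducing kernel Hilbert space $H=H(R)$.

We write $R\preceq K$ if $K-R$ is nonnegative definite. In that case $\tau(R)\le\tau(K)$, and a set bounded in $H(R)$ is bounded in $H(K)$. The number $\tau(R)$ is the nuclear norm of the map $f\mapsto\int f\epsilon\,d\mu$ from $L^2(\mu)$ to the square-integrable random variables. It therefore obeys the triangle inequality for sums of processes. In particular,
$$\tau(R+\eta K)\le\tau(R)+\sqrt\eta\,\tau(K). \tag{1.4.1}$$

**Definition (1.4.1)** The class $G$ is *rich* if it is convex and symmetric about zero, and its linear span contains a dense subspace of $H$.

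**Definition (1.4.2)** The class $G$ is *regular* if it is bounded in $H(K)$ for some continuous covariance $K$ with $\tau(K)<\infty$.

A centered ball of $H$ is always rich, and it is regular when $\tau<\infty$. Section 3.1 shows that second-order Sobolev balls have both properties for every continuous stationary covariance on $[0,1]$.

### 1.5 A Review of Related Work

Hart and Wehrly (1986) and HWH study kernel estimation with a common schedule. Cai and Yuan (2011) obtain minimax rates for common schedules and for independent random visits, with added measurement noise. Later work on these two schemes includes Berger, Hermann and Holzmann (2023) and Kassi and Patilea (2025). In those papers the sampling scheme is given. Sacks and Ylvisaker (1966) optimize the times at which a single correlated series is observed.

On a finite grid our question is that of optimal incomplete multivariate samples (Hocking and Smith, 1972). It also arises for multilevel best linear unbiased estimators (Schaden and Ullmann, 2020). Croci, Willcox and Wright (2023) compute such allocations by semidefinite programming. We know of no earlier closed form for a general covariance.

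Spending most samples on coarse features and a few on fine differences is the idea of multilevel Monte Carlo (Heinrich and Sindambiwe, 1999; Giles, 2008). That method gives root-$N$ rates under decay conditions, with a squared logarithm in the borderline case. For the recovery of a single function, point values are known to compete with linear functionals up to constant factors; see Dolbeault, Krieg and Ullrich (2023).

Two of our ingredients are borrowed. The lower bound combines the van Trees inequality (Gill and Levit, 1995) with a trace constraint on Fisher information, as Gill and Massar (2000) do in quantum estimation. Lemma (2.3.1) concerns the determinantal processes of Macchi (1975). For matrices it appears in Mutný, Dereziński and Krause (2020) and Dereziński, Khanna and Mahoney (2020), and Belhadji, Bardenet and Chainais (2020) give related continuous formulas. The new step is to mix these processes so that the lower bound is met exactly.

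## 2. OPTIMAL DESIGNS FOR A GENERAL COVARIANCE

### 2.1 Model and Design Notation

Identify $g=\sum u_k\psi_k\in H$ with $u\in\ell_2$. Put $v(x)=(\psi_k(x))_k$ and $\Lambda=\mathrm{diag}(\lambda_k)$, and let $\delta_k$ be the $k$th unit vector. Then
$$g(x)=v(x)'u,\qquad R(x,y)=v(x)'v(y),\qquad \int g^2d\mu=u'\Lambda u .$$
We use the version $\epsilon_s(x)=v(x)'z_s$, where the $z_{sk}$ are independent standard normal variables. Products such as $v'z_s$ denote almost surely convergent series.

For a schedule $A$, let $V_A$ have columns $v(x)$, $x\in A$. Write $R_A=V_A'V_A$ and $g_A=V_A'u$. With $+$ denoting the Moore-Penrose inverse, $P_A=V_AR_A^+V_A'$ is the orthogonal projection onto these columns, and
$$u'P_Au=g_A'R_A^+g_A. \tag{2.1.1}$$
Thus $P_A$ is the information about $u$ supplied by one subject.

### 2.2 A Lower Bound for Every Design

Lower bounds will use only functions in $H$, and we prove them for a wider class of experiments. A *linear measurement* of subject $s$ in a direction $v\in\ell_2$ returns $v'(u+z_s)$. Visits and principal component scores are special cases.

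Consider a sequential design with at most $N$ such measurements. Orthogonalize the $i$th direction against the earlier directions used for the same subject, and normalize it to obtain $w_i$. Put $w_i=0$ if nothing remains or the experiment has stopped. The data are then equivalent to $X_1,\dots,X_N$ where, given the past and any randomization, $w_i$ is known and
$$X_i\sim N(w_i'u,1). \tag{2.2.1}$$
When $w_i=0$, $X_i$ is an uninformative dummy variable.

**Lemma (2.2.1)** Let $f_k$, for $k$ in a finite index set $\mathcal I$, be orthonormal in $H$. Suppose that $G$ contains $\sum a_kf_k$ whenever all $|a_k|\le t$. For every sequential design with at most $N$ linear measurements and every estimator,
$$\sup_G\mathrm{MISE}\ \ge\ \frac{\big(\sum_{\mathcal I}\langle f_k,\phi_k\rangle\big)^2}{N+\pi^2|\mathcal I|/t^2}. \tag{2.2.2}$$
Here $N$ may be replaced by any constant that bounds $\sum_i\sum_{\mathcal I}(w_i'f_k)^2$. If at most $m$ subjects are used, then also
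$$\sup_G\mathrm{MISE}\ \ge\ \frac{\sum_{\mathcal I}\langle f_k,\phi_k\rangle^2}{m+\pi^2/t^2}. \tag{2.2.3}$$

**Proof:** Give the $a_k$ independent densities $t^{-1}\cos^2(\pi a/2t)$ on $[-t,t]$. Each has Fisher information $\pi^2/t^2$. Let $U_k$ be the derivative in $a_k$ of the log joint density of parameters and data.

By (2.2.1), the data contribute to $U_k$ the martingale sum $\sum_i(w_i'f_k)(X_i-w_i'u)$. Hence
$$EU_k^2=E\sum_i(w_i'f_k)^2+\pi^2/t^2 .$$
We may assume that the risk is finite. Integration by parts in $a_k$ gives
$$E[\langle\hat g-g,\phi_k\rangle U_k]=\langle f_k,\phi_k\rangle .$$
Sum over $k$ and apply the Cauchy-Schwarz and Bessel inequalities. Since $\sum_k(w_i'f_k)^2\le1$, this proves (2.2.2).

The nonzero $w_i$ belonging to one subject are orthonormal, so $\sum_i(w_i'f_k)^2\le m$. Applying Cauchy-Schwarz separately for each $k$ proves (2.2.3). ∎

### 2.3 Designs Built from the Fredholm Series

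Let $dA$ be the measure on finite lists of points that equals $\mu^{\otimes j}/j!$ on lists of length $j$ and gives mass one to the empty list. Fredholm's formula, valid for every continuous covariance (Simon, 2005, Chapter 3), states that
$$D(t):=\prod_k(1+t\lambda_k)=\int t^{|A|}\det R_A\,dA . \tag{2.3.1}$$
Lists with repeated points contribute nothing. For each $t>0$ we therefore have a probability law on schedules,
$$\Pi_t(dA)=D(t)^{-1}t^{|A|}\det R_A\,dA .$$

**Lemma (2.3.1)** For $t>0$,
$$\int P_A\,\Pi_t(dA)=t\Lambda(I+t\Lambda)^{-1}. \tag{2.3.2}$$
Moreover, $|A|=\operatorname{tr}P_A$ almost surely.

**Proof:** For $g\in H$,
$$\det(R_A+g_Ag_A')=\det R_A\,(1+u'P_Au).$$
This is the rank-one determinant formula if $R_A$ is nonsingular. Otherwise both sides vanish, because the matrix on the left is $V_A'(I+uu')V_A$.

Multiply by $t^{|A|}$ and integrate. By (2.3.1), the left side becomes the Fredholm determinant of the covariance $R(x,y)+g(x)g(y)$. The rank-one formula for operators shows that this equals
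$$D(t)\Big(1+\sum_k\frac{t\lambda_ku_k^2}{1+t\lambda_k}\Big).$$
Divide by $D(t)$ and subtract one. The last assertion holds because $\det R_A>0$ almost surely. ∎

We now mix over $t$. On nonempty schedules of size at most the rank of $R$, define
$$\xi^*(dA)=c_{|A|}\det R_A\,dA,\qquad c_j=\frac1\pi\int_0^\infty\frac{t^{\,j-3/2}}{D(t)}\,dt . \tag{2.3.3}$$

**Theorem (2.3.1)** For every continuous covariance,
$$\int P_A\,\xi^*(dA)=\Lambda^{1/2},\qquad \int|A|\,\xi^*(dA)=\tau . \tag{2.3.4}$$
In particular, the total mass $Z$ of $\xi^*$ satisfies $0<Z\le\tau$.

**Proof:** The measure $\xi^*$ is $\pi^{-1}\int_0^\infty\Pi_t\,t^{-3/2}dt$ with the empty schedule removed. Apply Lemma (2.3.1), Tonelli's theorem and the identity
$$\sqrt\lambda=\frac1\pi\int_0^\infty\frac{t\lambda}{1+t\lambda}\,t^{-3/2}\,dt . \tag{2.3.5}$$
Taking traces gives the second equation. ∎

This is precisely the information, and the cost, of the ideal allocation of scores in Section 1.3.

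### 2.4 Results for a Finite Grid

Let $\Sigma$ be an $n\times n$ positive definite matrix. Write $\Sigma_A^-$ for the inverse of its principal submatrix $\Sigma_A$, bordered with zeros to size $n\times n$.

**Theorem (2.4.1)** For nonempty $A\subset\{1,\dots,n\}$ let
$$\xi(A)=\frac{\det\Sigma_A}{\pi}\int_0^\infty\frac{t^{|A|-3/2}}{\det(I+t\Sigma)}\,dt . \tag{2.4.1}$$

(i) We have $\sum\xi(A)\Sigma_A^-=\Sigma^{-1/2}$ and $\sum\xi(A)|A|=\operatorname{tr}\Sigma^{1/2}$.

(ii) Among real allocations $m_A\ge0$ with $\sum m_A|A|=N$, the criterion $\operatorname{tr}(\sum m_A\Sigma_A^-)^{-1}$ is minimized by $m_A\propto\xi(A)$. The minimum is $(\operatorname{tr}\Sigma^{1/2})^2/N$.

(iii) For mean averaged squared error and $N>n^3$,
$$\frac{(\operatorname{tr}\Sigma^{1/2})^2}{nN}\ \le\ M_N(\mathbb R^n)\ \le\ \frac{(\operatorname{tr}\Sigma^{1/2})^2}{n(N-n^3)} . \tag{2.4.2}$$
The upper bound holds for a fixed design and the unbiased generalized least squares estimator.

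**Proof:** Take $\mu$ to be counting measure in Theorem (2.3.1). Then $u'\Lambda^{1/2}u=g'\Sigma^{-1/2}g$, and (2.1.1) gives (i).

For (ii), put $Q=\sum m_A\Sigma_A^-$, so that $\operatorname{tr}(\Sigma Q)=N$. By Cauchy-Schwarz,
$$(\operatorname{tr}\Sigma^{1/2})^2\le\operatorname{tr}(Q^{-1})\operatorname{tr}(\Sigma Q).$$
Equality holds when $Q\propto\Sigma^{-1/2}$.

The lower bound in (iii) is (2.2.2) with $f_k=\psi_k$ and $t\to\infty$. For the upper bound, Carathéodory's theorem gives weights $\tilde\xi\ge0$ on at most $n(n+1)/2$ schedules with $\sum\tilde\xi(A)\Sigma_A^-=\Sigma^{-1/2}$. Multiplying by $\Sigma$ and taking traces shows that their cost is still $\operatorname{tr}\Sigma^{1/2}$.

Assign $\lceil a\tilde\xi(A)\rceil$ subjects to $A$, where $a=(N-n^3)/\operatorname{tr}\Sigma^{1/2}$. This uses at most $N$ measurements, and the generalized least squares estimator has covariance at most $\Sigma^{1/2}/a$. ∎

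For two times with unit variances and correlation $\rho$, the schedules $\{1\},\{2\},\{1,2\}$ should be used in the ratio $1:1:\sqrt{1-\rho^2}$. The error is $(1+\sqrt{1-\rho^2})/N$. Complete records alone, or single visits alone, give $2/N$.

### 2.5 The Limiting Minimax Error

For a fixed design and $b>0$, put $S=\sum_sP_{A_s}$ and $C=(bI+S)^{-1}$. Let $Y_s$ be the vector of responses of subject $s$. The penalized generalized least squares estimator is
$$\hat u=C\sum_sV_{A_s}R_{A_s}^+Y_s,\qquad \hat g=\sum_k\hat u_k\psi_k . \tag{2.5.1}$$

**Lemma (2.5.1)** If $\|g\|_H^2\le1/b$, then $\mathrm{MISE}[\hat g,g]\le\sum_k\lambda_kC_{kk}$. Moreover, for every $y\in\ell_2$,
$$C_{kk}\le y'Sy+\|\delta_k-Sy\|^2/b . \tag{2.5.2}$$

**Proof:** We have
$$\hat u_k-u_k=-b(C\delta_k)'u+\sum_s(P_{A_s}C\delta_k)'z_s . \tag{2.5.3}$$
Its mean square is at most $\delta_k'(bC^2+CSC)\delta_k=C_{kk}$.

For (2.5.2), note that $C_{kk}=\max_w(2w_k-w'Sw-b\|w\|^2)$. Write $w_k=w'Sy+w'(\delta_k-Sy)$ and complete the two squares. ∎

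**Lemma (2.5.2)** Let $A_1,\dots,A_m$ be independent draws from a law with $EP_A=\mathrm{diag}(p_k)$. Suppose that all $p_k>0$ and $\sum\lambda_k/p_k<\infty$. For fixed $b$, as $m\to\infty$,
$$m\sum_k\lambda_kC_{kk}\le\sum_k\lambda_k/p_k+o_P(1).$$

**Proof:** Fix $k$, and put $y=\delta_k/(mp_k)$ and $r=\delta_k-Sy$. Then $E\,y'Sy=1/(mp_k)$. The vector $r$ is a centered sum of independent terms. Since $E\|P_A\delta_k\|^2=p_k$, we have $E\|r\|^2\le1/(mp_k)$. Thus (2.5.2) gives
$$E[mC_{kk}]\le(1+1/b)/p_k . \tag{2.5.4}$$

To remove the extra factor, use the triangle inequality for the norm $(w'Cw)^{1/2}$. Since $SCS\preceq S$ and $C\preceq I/b$, for any $J$,
$$C_{kk}^{1/2}\le(y'Sy)^{1/2}+\sum_{j\le J}|r_j|C_{jj}^{1/2}+b^{-1/2}\Big(\sum_{j>J}r_j^2\Big)^{1/2}.$$
The law of large numbers gives $m\,y'Sy\to1/p_k$. The middle term is $O_P(1/m)$ by (2.5.4). Finally,
$$mE\sum_{j>J}r_j^2\le p_k^{-2}E\sum_{j>J}(P_A\delta_k)_j^2 .$$
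The right side is free of $m$ and tends to zero as $J\to\infty$. Hence $mC_{kk}\le1/p_k+o_P(1)$ for each $k$.

Apply this to finitely many $k$. The rest of the sum is controlled uniformly in $m$ by (2.5.4) and Markov's inequality. ∎

We can now prove the main result.

**Theorem (2.5.1)** Consider model (1.1.1).

(i) If $G$ is rich, then $\liminf NM_N(G)\ge\tau^2$, where $\tau$ may be infinite. This remains true when arbitrary linear measurements are allowed.

(ii) If $\tau<\infty$ and $G$ is regular, there are fixed designs and linear estimators with $\sup_G\mathrm{MISE}\le(\tau^2+o(1))/N$. Consequently, for every rich and regular class,
$$\lim_{N\to\infty}NM_N(G)=\Big(\sum_k\sqrt{\lambda_k}\Big)^2\in(0,\infty]. \tag{2.5.5}$$

(iii) Let $\tau<\infty$, let $G$ be rich and regular, and fix $\bar n>0$. Let $M_{m,\bar n}$ be the minimax error with at most $m$ subjects and $\bar nm$ measurements. Then, as $m\to\infty$,
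$$\max\Big(\sum\lambda_k,\ \frac{\tau^2}{\bar n}\Big)\le\liminf mM_{m,\bar n}\le\limsup mM_{m,\bar n}\le\sum\lambda_k+\frac{\tau^2}{\bar n}.$$

**Proof:** Fix $J$. By richness and the Gram-Schmidt process, the span of $G$ contains $H$-orthonormal functions $f_1,\dots,f_J$ arbitrarily close to $\psi_1,\dots,\psi_J$. By convexity and symmetry, $G$ contains the box of Lemma (2.2.1) for some $t>0$. Let $N\to\infty$ in (2.2.2), then let $f_k\to\psi_k$, and then increase $J$. This proves (i). The same argument with (2.2.3) completes the lower bound in (iii).

For (ii), first suppose that $G$ is bounded in $H$, and choose $b$ with $\|g\|_H^2\le1/b$ on $G$. Draw $m$ schedules independently from $\xi^*/Z$. By Theorem (2.3.1),
$$p_k=\sqrt{\lambda_k}/Z,\qquad E|A|=\tau/Z,\qquad \sum\lambda_k/p_k=Z\tau .$$
Take $m=\lfloor(1-\eta)NZ/\tau\rfloor$ with $0<\eta<1$. With probability tending to one, the schedules use at most $N$ measurements. By Lemmas (2.5.1) and (2.5.2), with probability tending to one the error given the schedules satisfies
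$$\sup_G\mathrm{MISE}\le(Z\tau+\eta)/m .$$
Fix a realization with both properties, and let $\eta$ decrease slowly to zero.

For a general regular class, apply this construction to the working covariance $R+\eta K$, in whose Hilbert space $G$ is bounded. For a fixed design and a linear estimator, passing to the smaller covariance $R$ leaves the bias unchanged and does not increase the variance. Now use (1.4.1) and let $\eta\to0$.

For the upper bound in (iii), the same reduction lets us assume that $G$ is bounded in $H$. Put $a=\tau/\bar n$. For each subject draw a standard Cauchy variable $W$, and then a schedule from $\Pi_t$ with $t=W^2/a^2$. Lemma (2.3.1) gives
$$p_k=E\frac{\lambda_kW^2}{a^2+\lambda_kW^2}=\frac{\sqrt{\lambda_k}}{a+\sqrt{\lambda_k}} .$$
Hence $E|A|=\sum p_k<\bar n$ and $\sum\lambda_k/p_k=\sum\lambda_k+\tau^2/\bar n$. Choose a realization as before. ∎

### 2.6 The Case of an Unknown Covariance

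HWH emphasized that repeated measurements allow the correlation to be estimated. We next show that estimating it need not affect the constant.

**Theorem (2.6.1)** Let $K$ be a known continuous covariance with $\tau(K)<\infty$, and let $G$ be bounded in $H(K)$. There are two-stage designs with at most $N$ visits, and estimators, depending only on $K$, $G$ and $N$, such that
$$\limsup_{N\to\infty}\ \sup_{R\preceq K}\Big\{N\sup_G\mathrm{MISE}-\tau(R)^2\Big\}\le0 .$$

**Proof:** Fix $\eta\in(0,1)$. For a finite set $A$ with $K_A$ nonsingular, put
$$h(x)=K_A^{-1}K(A,x),\qquad K^\perp(x,y)=K(x,y)-h(x)'K_Ah(y).$$
In the coordinates of $K$, $\tau(K^\perp)$ is the nuclear norm of $\Lambda^{1/2}(I-P_A)$. Let $A$ grow along a dense sequence, omitting points that add no rank. Then $P_A\to I$ strongly. Since $\Lambda^{1/2}$ is nuclear, we can fix $A$ with $\tau(K^\perp)\le\eta$.

For a matrix $0\preceq W\preceq K_A$ define
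$$R^W(x,y)=(1+\eta)\,h(x)'(W+\eta K_A)h(y)+(1+1/\eta)K^\perp(x,y).$$
We always have $R^W\succeq\eta K$ and $\tau(R^W)<\infty$. Call $W$ *accurate* if $-\eta K_A\preceq W-R_A\preceq\eta K_A$.

Write $\epsilon=h'\epsilon_A+\epsilon^\perp$. Since $R\preceq K$, the covariance of $\epsilon^\perp$ is at most $K^\perp$. The inequality $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$ then shows that $R\preceq R^W$ for accurate $W$. The triangle inequality gives $\tau(h'R_Ah)\le\tau(R)+\eta$. Hence, for accurate $W$,
$$\tau(R^W)\le\sqrt{1+\eta}\,\big\{\tau(R)+\eta+\sqrt{2\eta}\,\tau(K)\big\}+\sqrt{2\eta}\le\tau(R)+c\sqrt\eta,$$
where $c$ depends only on $\tau(K)$.

Take a finite $\eta/2$-net of $\{0\preceq W\preceq K_A\}$ in the operator norm of $K_A^{-1/2}WK_A^{-1/2}$. Observe $\lfloor\sqrt N\rfloor$ subjects on $A$, and let $W$ be the net point nearest their sample covariance. It is accurate with probability tending to one, uniformly in $g$ and $R\preceq K$. Spend the remaining measurements on new subjects, using Theorem (2.5.1)(ii) for $R^W$.

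If $W$ is accurate, the conditional error is at most $(\tau(R^W)^2+o(1))/N$, uniformly over the finite net. Otherwise it is at most $1/\eta$ times this amount, since $R\preceq R^W/\eta$ and the estimator is linear given $W$. The upper limit in the theorem is therefore at most a constant times $\sqrt\eta$. Let $\eta$ decrease slowly to zero. ∎

### 2.7 Bounds for Every Budget

A different mixture gives bounds that need neither a limit nor the condition $\tau<\infty$. They concern the average error when the population curve has the same law as the individual deviations. Put
$$\Psi_N=\inf_{J\ge0}\Big\{\sum_{k>J}\lambda_k+\frac1N\Big(\sum_{k\le J}\sqrt{\lambda_k}\Big)^2\Big\}.$$

**Theorem (2.7.1)** Let $g$ be a centered Gaussian process with covariance $R$, independent of the errors, and let $N\ge1$. Every sequential design with $N$ linear measurements has Bayes risk at least $\Psi_N/2$. Some fixed design with at most $N$ visits has Bayes risk at most $8\Psi_N$.

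**Proof:** The $u_k$ are now independent standard normal variables. Successive conditioning in (2.2.1) gives the posterior covariance $(I+\sum w_iw_i')^{-1}$. Its $k$th diagonal entry is at least $1/(1+q_k)$, where $q_k=\sum_iw_{ik}^2$ and $\sum q_k\le N$.

Arranging the $q_k$ in decreasing order does not increase $\sum\lambda_k/(1+q_k)$. If $J$ of them are at least one, this sum is then at least
$$\tfrac12\sum_{k\le J}\lambda_k/q_k+\tfrac12\sum_{k>J}\lambda_k\ \ge\ \Psi_N/2 .$$

For the upper bound, choose $c>0$ so that the numbers $p_k=\sqrt{1+c\lambda_k}-1$ sum to $N/2$. It follows from (2.3.5) that
$$\sqrt{1+c\lambda}-1=\frac1\pi\int_0^\infty\frac{c\lambda}{c\lambda+1+x}\,\frac{\sqrt x}{1+x}\,dx .$$
Mixing the laws $\Pi_{c/(1+x)}$ accordingly gives a measure $\xi$ on nonempty schedules with $\int P_A\,d\xi=\mathrm{diag}(p_k)$ and $\int|A|\,d\xi=N/2$.

Let the schedules form a Poisson process with intensity $\xi$, and use (2.5.1) with $b=1$. By (2.5.3), the risk given the schedules is $Q=\sum\lambda_kC_{kk}$. Take $y=a\delta_k$ in (2.5.2), with $a=1/(2+p_k)$. The mean and variance formulas for Poisson sums give
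$$EC_{kk}\le2a^2p_k+(1-ap_k)^2=\frac2{2+p_k}.$$
Since $p_k(2+p_k)=c\lambda_k$, we obtain $EQ\le N/c$. Some realization therefore satisfies
$$\frac2N\sum_s|A_s|+\frac cNQ\le2 .$$
It uses at most $N$ visits and has $Q\le2N/c$.

Finally, $p_k\le\min(\sqrt{c\lambda_k},c\lambda_k)$. For every $J$,
$$\frac N2\le\sqrt c\sum_{k\le J}\sqrt{\lambda_k}+c\sum_{k>J}\lambda_k\le\frac N4+\frac cN\Big(\sum_{k\le J}\sqrt{\lambda_k}\Big)^2+c\sum_{k>J}\lambda_k .$$
Thus $N/c\le4\Psi_N$. ∎

### 2.8 Which Allocations Can Be Imitated by Visits

Reading the $k$th score $p(\lambda_k)$ times gives the information matrix $\Sigma^{-1}p(\Sigma)$. We have imitated this by visits when $p$ is the square root. We now find all functions for which such imitation is always possible.

By Loewner's theorem (see Kubo and Ando, 1980), a function $p:(0,\infty)\to[0,\infty)$ is operator monotone if and only if
$$p(\lambda)=\int_{[0,\infty]}\frac{(1+t)\lambda}{1+t\lambda}\,\nu(dt) \tag{2.8.1}$$
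for a finite measure $\nu$. The integrand is one at $t=\infty$.

**Theorem (2.8.1)** A function $p:(0,\infty)\to[0,\infty)$ is operator monotone if and only if, for every $n$ and every $n\times n$ positive definite $\Sigma$, there are weights $\xi(A)\ge0$ with
$$\sum_A\xi(A)\Sigma_A^-=\Sigma^{-1}p(\Sigma). \tag{2.8.2}$$

**Proof:** Lemma (2.3.1) supplies weights for each integrand in (2.8.1) with $0<t<\infty$. For $t=0$ put weight $\Sigma_{ii}$ on $\{i\}$, and for $t=\infty$ put weight one on the whole grid. Integrate against $\nu$. The resulting weights are finite because $\sum\xi(A)|A|=\operatorname{tr}p(\Sigma)$.

Conversely, suppose that (2.8.2) is always solvable. Fix distinct positive numbers $l_1=1,l_2,\dots,l_J$. Let $\mathcal K\subset\mathbb R^J$ consist of the values at these points of all functions (2.8.1). It is a closed convex cone. It suffices to show that $(p(l_j))_j\in\mathcal K$. The representing measures all have mass $p(1)$, so weak compactness then gives one measure valid at every point.

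Let $n=Jd$, and let the diagonal matrix $\Lambda$ contain each $l_j$ exactly $d$ times. Let $Q_j$ project onto the corresponding eigenspace. Take $\Sigma=U'\Lambda U$ with $U\in SO(n)$. Then $V_A=\Lambda^{1/2}U_A$, where $U_A$ consists of the columns indexed by $A$. Put $F_j(A)=\operatorname{tr}(Q_jP_A)$. Equation (2.8.2) becomes $\sum\xi(A)P_A=p(\Lambda)$, and so
$$\sum_A\xi(A)F_j(A)=d\,p(l_j),\qquad\sum_A\xi(A)|A|=d\sum_jp(l_j). \tag{2.8.3}$$
Constants below depend only on the $l_j$.

We first choose $U$ so that schedules of equal size behave alike. For a second rotation $\tilde U$,
$$(I-\tilde P_A)P_A=(I-\tilde P_A)(V_A-\tilde V_A)V_A^+ .$$
In the Frobenius norm it follows that
$$\|P_A-\tilde P_A\|=\sqrt2\,\|(I-\tilde P_A)P_A\|\le c_1\|U-\tilde U\|.$$
If $|A|=k$, the difference has rank at most $2k$. Thus $F_j(A)$ is $c_1\sqrt{2k}$-Lipschitz in $U$.

For Haar measure on $SO(n)$, $n\ge3$, an $L$-Lipschitz function differs from its mean by more than $x$ with probability at most $2\exp(-c_0nx^2/L^2)$, where $c_0>0$ is absolute (Meckes, 2019, Theorem 5.17). Hence
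$$P\{|F_j(A)-EF_j(A)|>\eta k\}\le2\exp(-c_2\eta^2nk).$$
By invariance, $EF_j(A)$ depends on $A$ only through $k$. There are at most $n^k$ schedules of size $k$. For fixed $\eta>0$ and large $d$, a union bound therefore gives one $U$ such that
$$|F_j(A)-F_j(B)|\le2\eta|A|\quad\text{for all }j\text{, whenever }|A|=|B|. \tag{2.8.4}$$

We next identify the approximate common value. Let $e_k^{(j)}$ be the $k$th elementary symmetric function of the eigenvalues with one copy of $l_j$ omitted. Compare coefficients of $t^k$ in $D(t)$ times (2.3.2). The average of $F_j(A)$ over $|A|=k$, weighted by $\det\Sigma_A$, is
$$\frac{d\,l_j}{l_j+\kappa_{jk}},\qquad\kappa_{jk}=e_k^{(j)}/e_{k-1}^{(j)} . \tag{2.8.5}$$
This average is at most $k$. If $k=n$, all $\kappa_{jk}$ vanish.

Let $k<n$. The ratio $e_k/e_{k-1}$ is symmetric, homogeneous of degree one, and concave on the positive orthant (Marcus and Lopes, 1957). Being positive, it is also increasing. In the list defining $\kappa_{jk}$, replace the $d-1$ copies of $l_j$ and one copy of $l_i$, $i\ne j$, by their average. This does not decrease the ratio. The new list is entrywise at most $1+c_3/d$ times the list defining $\kappa_{ik}$. Thus $\kappa_{jk}\le(1+c_3/d)\kappa_{ik}$ for all $i,j$.

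Combining this with (2.8.4) and (2.8.5), for every nonempty $A$,
$$\Big|F_j(A)-\frac{d\,l_j}{l_j+\kappa_{1,|A|}}\Big|\le(2\eta+c_3/d)|A| .$$
By (2.8.3), $(p(l_j))_j$ lies within $(2\eta+c_3/d)\sum_jp(l_j)$ of $\mathcal K$ in the maximum norm. Let $d\to\infty$ and then $\eta\to0$. ∎

## 3. STATIONARY ERRORS

### 3.1 A Spectral Condition

We now return to the setting of HWH. Let $T=[0,1]$ with Lebesgue measure, and let
$$R(x,y)=\sigma^2\gamma(x-y)=\int e^{i\omega(x-y)}F(d\omega).$$
For $B>0$, let $G_B$ be the Sobolev ball defined by $\int_0^1\{g^2+(g'')^2\}\le B^2$. Put $F_j=F([j,j+1))$ for integers $j$.

**Theorem (3.1.1)** For every continuous stationary covariance, $NM_N(G_B)\to\tau^2$, and
$$\tfrac13\sum_j\sqrt{F_j}\le\tau\le e\sum_j\sqrt{F_j}. \tag{3.1.1}$$
Hence $M_N(G_B)=O(1/N)$ if and only if $\sum_j\sqrt{F_j}<\infty$.

**Proof:** Inequality (3.1.1) is a form of the Birman-Solomyak criterion (Simon, 2005, Chapter 4), and we include the argument. The number $\tau$ is the nuclear norm of
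$$\mathcal Fh(x)=\int e^{i\omega x}h(\omega)F(d\omega),\qquad\mathcal F:L^2(F)\to L^2[0,1].$$
On $[j,j+1)$, expand $e^{i\omega x}=e^{ijx}\sum_r\{i(\omega-j)x\}^r/r!$. The $r$th term defines a rank-one operator of norm at most $\sqrt{F_j}/r!$. This gives the upper bound.

For $F_j>0$, let $h_j$ be the indicator of $[j,j+1)$ divided by $\sqrt{F_j}$. Then
$$\operatorname{Re}\int_0^1\mathcal Fh_j(x)e^{-ijx}dx\ge\sin(1)\sqrt{F_j}.$$
The $h_j$ are orthonormal, as are the functions $e^{ijx}/\sqrt{2\pi}$ in $L^2[0,2\pi]$. Therefore $\sqrt{2\pi}\,\tau\ge\sin(1)\sum\sqrt{F_j}$, which gives the lower bound.

The space $H$ consists of the real functions $\mathcal Fh$, and $\|\mathcal Fh\|_H\le\|h\|$. Truncating $h$ shows that smooth functions are dense in $H$, so $G_B$ is rich. The covariance with spectral density $(1+\omega^2)^{-2}$ has the second-order Sobolev space as its Hilbert space, and its $\tau$ is finite by (3.1.1). Thus $G_B$ is regular, and Theorem (2.5.1) applies. ∎

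For a spectral density of order $|\omega|^{-a}$ at infinity, the root-$N$ rate is possible exactly when $a>2$. The principal example of HWH has $a=2$.

### 3.2 The Ornstein-Uhlenbeck Structure

Let $M_N^{(2)}$ denote the minimax error when no subject may be visited more than twice.

**Theorem (3.2.1)** Let $\gamma(u)=e^{-\alpha|u|}$ with $\alpha>0$. For each $B>0$, as $N\to\infty$,
$$M_N(G_B)\sim\frac{\alpha\sigma^2}{8\pi^2}\frac{(\log N)^2}{N},\qquad M_N^{(2)}(G_B)\sim\frac{\alpha\sigma^2}{4\pi^2}\frac{(\log N)^2}{N}. \tag{3.2.1}$$

**Proof:** *Lower bounds.* Differentiating the eigenvalue equation twice gives
$$\phi_k''=-\omega_k^2\phi_k,\qquad\lambda_k=\frac{2\alpha\sigma^2}{\alpha^2+\omega_k^2},$$
with $\phi_k'(0)=\alpha\phi_k(0)$ and $\phi_k'(1)=-\alpha\phi_k(1)$. Comparison with the Neumann and Dirichlet problems gives $(k-1)\pi\le\omega_k\le k\pi$. Thus, for fixed $k_0$,
$$\sum_{k_0<k\le J}\sqrt{\lambda_k}=\frac{\sigma\sqrt{2\alpha}}{\pi}\log J+O(1).$$

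Apply Lemma (2.2.1) with $f_k=\psi_k$ for $k_0<k\le J$. On its box,
$$\int\{g^2+(g'')^2\}\le t^2\sum_{k\le J}(1+\omega_k^4)\lambda_k=O(t^2J^3).$$
We may therefore take $t^2$ to be a small multiple of $J^{-3}$. The denominator in (2.2.2) is then $N+O(J^4)$. The choice $J=\lfloor(N/\log N)^{1/4}\rfloor$ gives the first lower bound.

For the second, put $\eta=\sup_x\sum_{k>k_0}\psi_k(x)^2/\sigma^2$. By Mercer's theorem, $\eta\to0$ as $k_0\to\infty$. A first visit has $w_i=v(x)/\sigma$, so it contributes at most $\eta$ to $\sum_i\sum_{k>k_0}w_{ik}^2$. There are at most $N/2$ second visits, each contributing at most one. We may thus replace $N$ by $(1/2+\eta)N$ in (2.2.2).

*Upper bound without a limit on visits.* Take $n=\lceil N^{1/4}\rceil$ equally spaced points, including both endpoints. We estimate $g$ without bias on this grid, with covariance matrix $V$, and interpolate linearly. The integrated squared bias is $O(n^{-4})$ uniformly on $G_B$. By convexity of the square,
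$$\sup_{G_B}\mathrm{MISE}\le\frac{\operatorname{tr}V}{n-1}+O(1/N). \tag{3.2.2}$$

Define the matrix $L$ by $y'Ly=\sum(y_{i+1}-y_i)^2$. Its eigenvalues are $\ell_k=4\sin^2(k\pi/2n)$ for $0\le k<n$, and
$$h_n:=\sum_{k=1}^{n-1}\ell_k^{-1/2}\sim\frac n\pi\log n .$$
Let $\rho_n=e^{-\alpha/(n-1)}$. The tridiagonal inverse used in Lemma (2.4.1) of HWH gives
$$\sigma^2(1-\rho_n^2)\,y'\Sigma^{-1}y=\rho_n\,y'Ly+(1-\rho_n)^2\sum_{1<i<n}y_i^2+(1-\rho_n)(y_1^2+y_n^2).$$
Drop the last two terms and compare eigenvalues. Since the largest eigenvalue of $\Sigma$ is at most $n\sigma^2$,
$$\operatorname{tr}\Sigma^{1/2}\le\sigma\sqrt n+\sigma h_n\sqrt{(1-\rho_n^2)/\rho_n}\ \sim\ \frac{\sigma\sqrt{2\alpha n}}{\pi}\log n .$$
Now $n^3=o(N)$ and $\log n\sim\frac14\log N$. Theorem (2.4.1)(iii) and (3.2.2) give the first upper bound.

*Upper bound with two visits.* For $t>0$ the matrix $I+tL$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse has nonnegative entries. By (2.3.5), $c_{ij}:=-(L^{1/2})_{ij}\ge0$ for $i\ne j$. Since $L^{1/2}$ annihilates constants,
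$$y'L^{1/2}y=\sum_{i<j}c_{ij}(y_i-y_j)^2 .$$
Also $(\delta_i-\delta_j)'L^+(\delta_i-\delta_j)=|i-j|$. Hence
$$\sum_{i<j}c_{ij}(j-i)=\operatorname{tr}(L^+L^{1/2})=h_n .$$

Assign $\lceil ac_{ij}(j-i)\rceil$ subjects to the pair $\{i,j\}$. Assign a further $\lceil N/(n\log N)\rceil$ subjects to each single point. The cost is at most $2ah_n+n^2+n+N/\log N$, so we may take $a\sim N/(2h_n)$.

From each pair keep only the difference of the responses. Its variance is at most $\kappa(j-i)$, where $\kappa=2\alpha\sigma^2/(n-1)$. Weighted least squares on these independent observations is unbiased, with
$$V^{-1}\succeq\frac a\kappa L^{1/2}+\frac{N}{\sigma^2n\log N}\,I .$$
It follows that
$$\frac{\operatorname{tr}V}{n}\le\frac{\kappa h_n}{an}+\frac{\sigma^2\log N}{N}\ \sim\ \frac{4\alpha\sigma^2(\log n)^2}{\pi^2N}.$$
Substitution in (3.2.2) completes the proof. ∎

For comparison, suppose that all $m$ subjects share a fixed schedule of $n$ points. The maximum error is at least of order $1/m$ by (2.2.3). It is also at least of order $n^{-4}$, because $g$ may be perturbed between the points (Cai and Yuan, 2011, Section 2.1). With $N=mn$, no estimator then improves on the order $N^{-4/5}$.

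### 3.3 Summary

The results lead to the following observations.

(1) For rich and regular classes, the covariance enters the limit of $NM_N$ only through $\sum\sqrt{\lambda_k}$. When this sum is finite, neither sequential sampling nor arbitrary linear measurements improve the constant.

(2) An optimal design varies the number of visits between subjects. Given that number, it favors a schedule in proportion to the determinant of its covariance matrix.

(3) The exact agreement between visits and principal component scores comes from the operator monotonicity of the square root. No allocation rule lacking this property can be imitated exactly for all covariances.

(4) For Ornstein-Uhlenbeck errors and the class $G_B$, optimal schedules reduce the error from the order $N^{-4/5}$ of a common schedule to $(\log N)^2/N$. Two visits per subject suffice for this rate.

(5) On an interval, these gains rely on a continuous covariance and on the freedom to place visits close together. All visits have been given the same cost. When subjects are also limited, Theorem (2.5.1)(iii) determines the constant only within a factor of two.
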